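# Cones in Hilbert Space on Which Every Feasible Monotone Linear Complementarity Problem Is Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed convex cones in a real Hilbert space on which every feasible monotone linear complementarity problem has a solution, both for arbitrary bounded operators and for completely continuous fields. In finite dimension both answers are the polyhedral cones. In infinite dimension they differ, and both include pointed cones that are not polyhedral. The epigraph of the $\ell_1$-norm in $\mathbb R\times\ell_2$ has the first property, while its dual cone has only the second. On each class of cones the conclusion extends to copositive plus operators with a weakly lower semicontinuous quadratic form, and to continuous maps that are monotone on the whole space and analytic along lines. For the second class these maps must again be completely continuous fields.

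**Key words:** Exceptional family of elements, Complementarity problem, Feasibility, Completely continuous field, Radial cone

## 1. Introduction

Complementarity problems describe equilibria in optimization, economics and mechanics, and many of them are posed over a cone $K$ in an infinite-dimensional Hilbert space. Their existence theory has two tasks: to establish feasibility, and to pass from a feasible point to a solution. Exceptional families of elements (EFE) [10] are a tool for both. For the first task Isac [9] proved an alternative theorem when $K^*\subseteq K$. Huang, Gao and Huang modified his notion of EFE and obtained a version without this inclusion.

THEOREM A [8, Theorem 3.3]. *Let $K$ be a closed pointed convex cone in a Hilbert space and $f(x)=x/\beta-T(x)$ a completely continuous field. If the complementarity problem for $f$ and $K$ is infeasible, then $f$ has an $(\alpha,\beta)$-EFE in the sense of [8] for every $\alpha\in[0,\beta)$.*

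The second step can fail, even for a map that is monotone on $\mathbb R^2_+$ [15]. The classical positive result is due to Lemke [13]. Gowda and Seidman showed that in finite dimension it characterizes polyhedrality.

THEOREM B [6]. *Let $K$ be a closed convex cone in a finite-dimensional Hilbert space. Every feasible linear complementarity problem whose operator is copositive plus on $K$ is solvable if and only if $K$ is polyhedral.*

For infinite-dimensional cones, sufficient conditions are given in [1, 6]. In [6], besides compactness hypotheses, the homogeneous problem is assumed to have no nonzero solution orthogonal to the constant term. This excludes the degenerate case in which the shape of the cone matters. We know of no infinite-dimensional counterpart of Theorem B, and of no earlier pointed infinite-dimensional cone on which feasibility alone was shown to suffice.

In this paper we identify all such cones. Call $K$ *flat* if the radial cone $K+\mathbb Rd$ is closed at every proper support point $d$. Call a cone *thin* if it contains no weakly null sequence of unit vectors. We prove that feasibility implies solvability

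1. for all bounded monotone affine maps, exactly when the radial cone at every proper support point is closed and thin;
2. for all monotone affine completely continuous fields, exactly when $K$ and its normal cones at nonzero points are flat;
3. for all such fields with self-adjoint linear part, exactly when $K$ is flat.

No separability and no inclusion between $K$ and $K^*$ is assumed. The three classes are distinct, and the smallest already contains the cone $\{(t,x)\in\mathbb R\times\ell_2:\|x\|_1\le t\}$. The existence statements in 1 and 2 also cover the copositive plus and nonlinear maps of Definition 2.2, which in case 2 must be completely continuous fields. Finally, we show that polyhedrality returns when one or two sign-constrained variables are added.

The existence proof takes the limiting direction of an EFE and applies one step of facial reduction, an idea of Borwein and Wolkowicz [2], to $K$ and $K^*$ at once. Our use of analyticity is modelled on Rockafellar's faithfully convex functions [16]. The examples are suggested by the polyhedral Banach spaces of Klee [12] and of Gleit and McGuigan [5].

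## 2. Preliminaries

Throughout, $H$ is a real Hilbert space with closed unit ball $B$, and $K\subset H$ is a closed convex cone, not necessarily pointed. Linear operators are bounded, $\rightharpoonup$ denotes weak convergence, and $P_X$ is the metric projection onto $X$. For a convex cone $C$ we write $C^*=\{w:\langle w,x\rangle\ge0\ \forall x\in C\}$, so that $C^{**}=\overline C$.

For $f:H\to H$, the problem $NCP(f,K)$ asks for $x$ such that
$$x\in K,\qquad f(x)\in K^*,\qquad \langle f(x),x\rangle=0 .$$
It is *feasible* if some $x$ satisfies the first two conditions.

The map $f$ is a *completely continuous field* if $f(x)=x/\beta-T(x)$, where $\beta>0$ and $T$ is continuous and maps bounded sets to relatively compact sets. For such a map,
$$\|u_n\|=1,\ u_n\rightharpoonup0\quad\Longrightarrow\quad\langle f(u_n),u_n\rangle\to1/\beta. \tag{2.1}$$

The *radial cone* of $K$ at $d\in K$ is
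$$K+\mathbb Rd=\{y:y+td\in K\text{ for all large }t\}.$$
Its dual $K^*\cap d^\perp$ is the (inner) *normal cone* at $d$. If $Y$ is a closed subspace containing $d$, then
$$(K\cap Y)+\mathbb Rd=(K+\mathbb Rd)\cap Y. \tag{2.2}$$

DEFINITION 2.1. A point $d\in K$ is a *proper support point* of $K$ if $\langle w,d\rangle=0$ for some $w\in K^*\setminus K^\perp$. A convex cone is *thin* (cf. [6]) if no sequence of unit vectors in it converges weakly to $0$.

The origin is a proper support point unless $K$ is a subspace. A subspace has none.

DEFINITION 2.2. A map $f:H\to H$ is *admissible on $K$* if one of the following holds.

(A1) $f$ is continuous, $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in H$, and $t\mapsto\langle f(x+td),d\rangle$ is real analytic on $\mathbb R$ for all $x,d\in H$.

(A2) $f(x)=Mx+q$, the form $Q(x)=\langle Mx,x\rangle$ is weakly sequentially lower semicontinuous on $K$, and $M$ is copositive plus on $K$. The latter means that $Q\ge0$ on $K$, and that $(M+M^*)x=0$ whenever $x\in K$ and $Q(x)=0$.

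REMARK 2.1. Every monotone affine map satisfies (A1). The semicontinuity in (A2) is automatic for completely continuous fields. Our results would fail if (A1) required monotonicity only on $K$. Indeed, Megiddo's example [15]
$$f(x)=\bigl(1+2(x_1-1)x_2,\ -(x_1-1)^2\bigr)$$
is monotone on $\mathbb R^2_+$, and its feasible points all have $x_1=f_1(x)=1$.

DEFINITION 2.3 [8, 10]. A family $\{x^r\}_{r>0}\subset K$ is an *EFE* for $f$ with respect to $K$ if $\|x^r\|\to\infty$ as $r\to\infty$ and there are numbers $t_r>0$ with
$$f(x^r)+t_rx^r\in K^*,\qquad\langle f(x^r)+t_rx^r,x^r\rangle=0.$$

LEMMA 2.1. *If $f$ is admissible on $K$ and $NCP(f,K)$ is unsolvable, then there is an EFE with $\|x^r\|=r$ and*
$$\langle f(x^r),y-x^r\rangle\ge0\qquad\forall y\in K\cap rB. \tag{2.3}$$

*Proof.* There is $x^r\in K\cap rB$ satisfying (2.3). Under (A1) this is the theorem of Browder, Hartman and Stampacchia for continuous monotone maps on bounded closed convex sets [3, 7]. Under (A2), the function $\langle f(x),x-y\rangle$ vanishes for $x=y$ and is affine in $y$. By the Eberlein–Šmulian theorem it is weakly lower semicontinuous in $x$ on the weakly compact convex set $K\cap rB$. Hence Ky Fan's inequality [4] applies.

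The projection onto $K\cap rB$ is $P_K$ followed by the radial retraction onto $rB$. Thus (2.3) gives
$$(1+t_r)x^r=P_K(x^r-f(x^r)),$$
where $t_r\ge0$, and $\|x^r\|=r$ if $t_r>0$. It follows that $f(x^r)+t_rx^r$ lies in $K^*$ and is orthogonal to $x^r$. Since there is no solution, $t_r>0$. □

LEMMA 2.2. *If $d\in K$ and $C=K+\mathbb Rd$ is closed, then $y_0+(C\cap B)\subset K$ for some $y_0\in K$.*

*Proof.* The complete metric space $C$ is the union of the closed sets $K-nd$, $n\in\mathbb N$. By Baire's theorem, some $K-nd$ contains $C\cap(y+\varepsilon B)$, where $y\in C$ and $\varepsilon>0$. This set contains $y+\varepsilon(C\cap B)$. Take $y_0=(y+nd)/\varepsilon$. □

The next fact is classical (cf. [11]). We include a short proof.

LEMMA 2.3. *A finite-dimensional closed convex cone $K$ whose radial cones are all closed is finitely generated.*

*Proof.* We use induction on the dimension. If $K$ contains a line $\mathbb Rv$, then $K=\mathbb Rv+(K\cap v^\perp)$, and by (2.2) the induction hypothesis applies to $K\cap v^\perp$.

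Let $K$ be pointed, let $d\in K$ be a unit vector, and put $C=K+\mathbb Rd$. If $y+td\in K$, then $C+\mathbb Ry=K+\mathbb R(y+(t+1)d)$. So $C$ has closed radial cones and contains a line, and it is finitely generated by the first case.

Scale its generators $g_j$ so that $d+g_j\in K$. The convex hull of $0$ and the $g_j$ is a neighbourhood of $0$ in $C$, so $K$ and $C$ coincide near $d$. Every $x\in K$ near $d$ therefore satisfies $x\pm\eta d\in K$ for small $\eta$, and spans an extreme ray only if it is parallel to $d$. By compactness, $K$ has finitely many extreme rays. □

LEMMA 2.4 (Lindenstrauss [14]). *If every finite-dimensional subspace of a reflexive Banach space has a polytope as its unit ball, then the space is finite-dimensional.*

## 3. Main Results

We begin with the geometric conditions.

DEFINITION 3.1. The cone $K$ is *flat* if $K+\mathbb Rd$ is closed for every proper support point $d$ of $K$. We also consider two stronger conditions.

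(W) $K$ is flat, and $K^*\cap d^\perp$ is flat for every $d\in K\setminus\{0\}$.

(S) $K+\mathbb Rd$ is closed and thin for every proper support point $d$ of $K$.

LEMMA 3.1. *Condition* (S) *holds if and only if $K$ is flat and, for every $a\in K^*\setminus K^\perp$, the cone $K^*+\mathbb Ra$ is defined by finitely many linear inequalities $\langle\cdot,v_j\rangle\ge0$. In that case:*

(i) *$K\cap a^\perp$ is finitely generated for every $a\in K^*\setminus K^\perp$;*

(ii) *all radial cones of $K^*$ are closed, and $K$ satisfies* (W)*;*

(iii) *if $K^\perp=\{0\}$, then $K^*$ also satisfies* (W).

*Proof.* Assume (S). Let $a\in K^*\setminus K^\perp$ and $F=K\cap a^\perp$. Every point of $F$ is a proper support point of $K$.

Suppose that $F$ contains linearly independent unit vectors $x_1,x_2,\dots$, and put $d=\sum2^{-n}x_n\in F$. Then $K+\mathbb Rd$ contains every $\pm x_n$, hence an orthonormal sequence, contrary to thinness. So $F$ is finite-dimensional, and (i) follows from (2.2) and Lemma 2.3.

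We claim that
$$K^*+\mathbb Ra=F^*. \tag{3.1}$$
The inclusion $\subset$ is clear. Let $b\in F^*$, let $V$ be the span of $F\cap b^\perp$, and let $d$ lie in the relative interior of $F\cap b^\perp$. Then $V\subset K+\mathbb Rd$ and $a,b\in V^\perp$.

Suppose that $b+na\notin K^*$ for all $n\in\mathbb N$. Projecting onto $V^\perp$ and normalizing, we find unit vectors $y_n\in(K+\mathbb Rd)\cap V^\perp$ with $\langle b+na,y_n\rangle<0$. By (S), a subsequence converges weakly to a nonzero $y\in(K+\mathbb Rd)\cap V^\perp$. Since $0\le n\langle a,y_n\rangle<-\langle b,y_n\rangle$, we get $\langle a,y\rangle=0$ and $\langle b,y\rangle\le0$. Hence $y+td\in F\cap b^\perp$ for large $t$. This gives $y\in V$, a contradiction, and (3.1) is proved.

If $a\in K^\perp$, then $K^*+\mathbb Ra=K^*$. Thus all radial cones of $K^*$ are closed, and (ii) follows from (2.2). If $K^\perp=\{0\}$, the normal cones of $K^*$ at nonzero points are the cones in (i). This gives (iii).

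Conversely, assume the stated condition. Let $d\in K$ and $a\in K^*\setminus K^\perp$ be orthogonal. Then $F=K\cap a^\perp=(K^*+\mathbb Ra)^*$ is finitely generated, and (3.1) holds. For $G=K^*\cap d^\perp$, the cone $G+\mathbb Ra=F^*\cap d^\perp$ is closed and contains $F^\perp$. By Lemma 2.2, $b+(F^\perp\cap B)\subset G$ for some $b$. Therefore
$$\|P_{F^\perp}y\|\le\langle b,y\rangle\qquad\forall y\in K+\mathbb Rd .$$
Since $F^\perp$ has finite codimension, $K+\mathbb Rd$ is thin. It is closed because $K$ is flat. □

We next describe the directions in which an EFE of a feasible problem can escape.

DEFINITION 3.2. A vector $d\in H$ is *neutral* for $f$ if there is a vector $Jd\in H$ such that
$$f(x+td)=f(x)+tJd,\qquad\langle f(x),d\rangle=-\langle Jd,x\rangle\qquad\forall x\in H,\ t\in\mathbb R. \tag{3.2}$$

The neutral vectors form a linear subspace $N$, and $Jd=f(d)-f(0)$ is linear on $N$. From (3.2),
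$$\langle Jd,d'\rangle=-\langle Jd',d\rangle,\qquad\langle f(d),d\rangle=0\qquad\forall d,d'\in N. \tag{3.3}$$
If $f(x)=Mx+q$, then $d$ is neutral exactly when $(M+M^*)d=0$ and $\langle q,d\rangle=0$, and in that case $Jd=Md$.

LEMMA 3.2. *Let $f$ be admissible on $K$, and let $NCP(f,K)$ be feasible but unsolvable. If $K$ is thin or $f$ is a completely continuous field, then there is a nonzero $d\in K\cap N$ with $Jd\in K^*$.*

*Proof.* Let $x_0$ be feasible, take the EFE of Lemma 2.1, and put $u_r=x^r/r$. Along a sequence $r\to\infty$ with $r>1$, we have $u_r\rightharpoonup d\in K$.

*Case* (A2). The orthogonality in Definition 2.3 reads
$$Q(u_r)+t_r=-\langle q,u_r\rangle/r .$$
Hence $Q(u_r)\to0$, $t_r\to0$, $\langle q,u_r\rangle\le0$ and $\langle f(u_r),u_r\rangle\le0$. Thinness or (2.1) gives $d\ne0$.

By semicontinuity $Q(d)=0$, so $(M+M^*)d=0$. Dividing $f(x^r)+t_rx^r\in K^*$ by $r$ and taking the weak limit gives $Md\in K^*$. Finally,
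$$0\ge\langle q,d\rangle=\langle f(x_0),d\rangle+\langle Md,x_0\rangle\ge0,$$
so $d$ is neutral.

*Case* (A1). By (2.3) and monotonicity, $\langle f(y),x^r-y\rangle\le0$ for $y\in K\cap rB$. The choice $y=u_r$ gives $\langle f(u_r),u_r\rangle\le0$, so again $d\neq0$. Keeping $y$ fixed and dividing by $r$ gives
$$g(y):=\langle f(y),d\rangle\le0\qquad\forall y\in K. \tag{3.4}$$
For $t\ge0$ we have $0\le g(x_0)\le g(x_0+td)\le0$. By analyticity, $g(x_0+td)=0$ for all $t\in\mathbb R$. Monotonicity between $z$ and $x_0+td$ now gives
$$\langle f(x_0+td),z-x_0\rangle\le\langle f(z),z-x_0\rangle-tg(z)\qquad\forall z\in H,\ t\in\mathbb R .$$

By the uniform boundedness principle, $f(x_0+td)/t$ is bounded for $|t|\ge1$. Let $a_\pm$ be weak cluster points as $t\to\pm\infty$. Then
$$\langle a_+,z-x_0\rangle\le-g(z)\le\langle a_-,z-x_0\rangle\qquad\forall z\in H.$$
Hence $a_+=a_-=:a$ and $g(z)=-\langle a,z-x_0\rangle$. In particular $\langle a,d\rangle=0$. By (3.4), $a\in K^*$ and $\langle a,x_0\rangle=0$, so $g(z)=-\langle a,z\rangle$.

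For $z,h\in H$, $t\in\mathbb R$ and $s>0$, this formula for $g$ yields
$$0\le\langle f(z+td+sh)-f(z),td+sh\rangle=s\langle f(z+td+sh)-f(z)-ta,h\rangle .$$
Divide by $s$ and let $s\to0$. Since $h$ is arbitrary, $f(z+td)=f(z)+ta$. Thus $d$ is neutral and $Jd=a\in K^*$. □

THEOREM 3.1. *Let $f$ be admissible on $K$ and let $NCP(f,K)$ be feasible. Then $NCP(f,K)$ is solvable in each of the following cases:*

(i) *$K$ satisfies* (S)*;*

(ii) *$K$ satisfies* (W) *and $f$ is a completely continuous field;*

(iii) *$K$ is flat and $f$ is an affine completely continuous field with self-adjoint linear part.*

*Proof.* Suppose that there is no solution. Let $x_0$ be feasible and put $w_0=f(x_0)$. Then $\langle w_0,x_0\rangle>0$, and in particular $w_0\in K^*\setminus K^\perp$. Consider the convex cone
$$D=\{d\in K\cap N:Jd\in K^*\}.$$
For $d,d'\in D$, the four numbers below are nonnegative. By (3.2) and (3.3) they therefore vanish:
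$$\langle w_0,d\rangle=\langle Jd,x_0\rangle=0,\qquad\langle Jd,d'\rangle=\langle Jd',d\rangle=0. \tag{3.5}$$

*Step 1: $D$ is finite-dimensional.* In case (i) this follows from $D\subset K\cap w_0^\perp$ and Lemma 3.1. In the other cases, (2.1) and (3.3) show that $N$ contains no infinite orthonormal sequence.

Choose $d$ in the relative interior of $D$, and put
$$a=Jd,\qquad L=\operatorname{span}D=D+\mathbb Rd,\qquad G=K^*\cap d^\perp,\qquad C=(K+\mathbb Rd)\cap a^\perp .$$

*Step 2: $C$ is closed and $C^*=G+\mathbb Ra$.* By (3.5), $d$ is a proper support point of $K$. So $K+\mathbb Rd$ is closed and equals $G^*$, and therefore $C=(G+\mathbb Ra)^*$. It remains to see that $G+\mathbb Ra$ is closed.

This is clear if $a=0$, which always holds in case (iii). If $a\ne0$, then $d\ne0$, and $G$ is flat by (W); in case (i), (W) comes from Lemma 3.1. We have $a,w_0\in G$ and $x_0\in G^*$, with $\langle x_0,a\rangle=0<\langle x_0,w_0\rangle$. Thus $a$ is a proper support point of $G$, and $G+\mathbb Ra$ is closed.

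*Step 3: the reduced problem.* By (3.5), $L\subset C$ and $JL\subset C^*$. Since $JL$ is a subspace, $JL\subset C^\perp$. Put $C_0=C\cap L^\perp$, so that
$$C=C_0+L,\qquad C^*=C_0^*\cap L^\perp. \tag{3.6}$$
We have $x_0\in C$ and $w_0\in C^*$. Hence $x_0-P_Lx_0$ lies in $C_0$, and its image $w_0-JP_Lx_0$ under $f$ lies in $C^*$. So $NCP(f,C_0)$ is feasible.

The map $f$ is admissible on $C_0$. Only (A2) needs checking. Since $(M+M^*)d=0$, the operator $M$ is copositive plus on $K+\mathbb Rd$. If $y_n\rightharpoonup y$ in this cone, Lemma 2.2 gives a fixed $z$ with $z+y_n\in K$ for all $n$. The difference $Q(z+y_n)-Q(y_n)$ is a continuous affine function of $y_n$, so $Q(y)\le\liminf Q(y_n)$.

In case (i), the cone $C_0\subset K+\mathbb Rd$ is thin. Thus Lemma 3.2 is available for $C_0$ in all three cases.

*Step 4: conclusion.* Suppose that $x$ solves $NCP(f,C_0)$. For $\ell\in L$ we have $\langle f(x),\ell\rangle=-\langle J\ell,x\rangle=0$. By (3.6) and Step 2, $f(x)\in G+\mathbb Ra$. For large $t$, therefore,
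$$x+td\in K,\qquad f(x+td)=f(x)+ta\in K^*.$$
These two vectors are orthogonal, because each of $x,d$ is orthogonal to each of $f(x),a$. So $x+td$ solves $NCP(f,K)$, a contradiction.

Hence $NCP(f,C_0)$ is unsolvable, and Lemma 3.2 gives a nonzero $d'\in C_0\cap N$ with $Jd'\in C_0^*$. For $\ell\in L$ we have $\langle Jd',\ell\rangle=-\langle J\ell,d'\rangle=0$, so $Jd'\in G+\mathbb Ra$. It follows that $d'+td\in D$ for large $t$. Then $d'\in L\cap L^\perp=\{0\}$, which is again a contradiction. □

The next theorem shows that none of the three conditions can be weakened.

THEOREM 3.2. *In each of the following cases there is a map $f(x)=Mx+q$ of the stated kind for which $NCP(f,K)$ is feasible but unsolvable.*

(i) *If $K$ is not flat: $M$ is self-adjoint and monotone, and $I-M$ has finite rank.*

(ii) *If $K$ is flat but* (W) *fails: $M$ is monotone, and $I-M$ has finite rank.*

(iii) *If $K$ is flat but* (S) *fails: $M$ is self-adjoint, monotone and compact.*

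*Proof.* For $v,w\in H$ with $\langle v,w\rangle>0$ we use the BFGS update of the identity,
$$A_{v,w}x=x-\frac{\langle v,x\rangle}{\|v\|^2}v+\frac{\langle w,x\rangle}{\langle v,w\rangle}w .$$
It is self-adjoint, maps $v$ to $w$, and satisfies $\langle A_{v,w}x,x\rangle>0$ for $x\ne0$. It leaves invariant every subspace containing $v$ and $w$.

(i) Choose $d\in K$ and $w\in(K^*\cap d^\perp)\setminus K^\perp$ such that $K+\mathbb Rd$ is not closed. Take
$$z\in\overline{K+\mathbb Rd}\setminus(K+\mathbb Rd).$$
Adding a multiple of $d$, we may assume that $z\perp d$. Choose $x_0\in K$ with $\langle w,x_0\rangle>\langle w,z\rangle$. Put $P=P_{d^\perp}$, $A=A_{Px_0-z,\,w}$ and
$$f(x)=A(Px-z).$$
The linear part $PAP$ has the required properties, and $f(x_0)=w\in K^*$.

If $x$ were a solution, then $f(x)\in K^*\cap d^\perp$, so $\langle f(x),z\rangle\ge0$ and $\langle f(x),Px\rangle=0$. Thus $\langle A(Px-z),Px-z\rangle\le0$. This forces $z=Px\in K+\mathbb Rd$, a contradiction.

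(ii) There are a unit vector $d\in K$ and a proper support point $a$ of $G=K^*\cap d^\perp$ such that $G+\mathbb Ra$ is not closed. Necessarily $a\ne0$, and we take $\|a\|=1$.

Since $G$ is not a subspace, $G\ne K^\perp$. Hence $d$ is a proper support point of $K$, and $G^*=K+\mathbb Rd$ by flatness. We can therefore choose $x_0\in K\cap a^\perp$ and $w_0\in G$ with $\langle w_0,x_0\rangle>0$. Take
$$z\in\overline{G+\mathbb Ra}\setminus(G+\mathbb Ra),\qquad z\perp a,$$
and note that $z\perp d$. Scale $w_0$ so that $\langle w_0,x_0\rangle>\langle z,x_0\rangle$. Let $P$ be the projection onto $\{d,a\}^\perp$, put $A=A_{Px_0,\,Pw_0-z}$, and define
$$f(x)=APx+\langle x,d\rangle a-\langle x,a\rangle d+z .$$
The linear part is monotone and differs from $I$ by an operator of finite rank. For large $t$,
$$f(x_0+td)=w_0+\bigl(t+\langle x_0,d\rangle-\langle w_0,a\rangle\bigr)a\in K^*,$$
so the problem is feasible.

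Let $x$ be a solution. From $0\le\langle f(x),d\rangle=-\langle x,a\rangle\le0$ we get $f(x)\in G$ and $x\perp a$. The latter implies $\langle z,x\rangle\ge0$. Since
$$0=\langle f(x),x\rangle=\langle APx,Px\rangle+\langle z,x\rangle,$$
we have $Px=0$. Then $z=f(x)-\langle x,d\rangle a\in G+\mathbb Ra$, a contradiction.

(iii) There are $d,x_0\in K$ and $w\in K^*\cap d^\perp$ with $\langle w,x_0\rangle>0$, and unit vectors $y_n\in K+\mathbb Rd$ with $y_n\rightharpoonup0$. Here $d=0$ is allowed. Choose $\lambda_n\to+\infty$, $\lambda_n>0$, with $\lambda_n\langle w,y_n\rangle\to0$, and put
$$v_n=P_{d^\perp}(\lambda_ny_n-x_0).$$
Then $v_n/\lambda_n\rightharpoonup0$ and $\|v_n\|/\lambda_n\to1$.

After passing to a subsequence, the vectors $e_n=v_n/\|v_n\|$ satisfy $\sum_{m\ne n}\langle e_m,e_n\rangle^2\le1/4$. Hence
$$\tfrac12\sum c_n^2\le\Bigl\|\sum c_ne_n\Bigr\|^2\le\tfrac32\sum c_n^2\qquad\forall (c_n)\in\ell_2.$$
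So the spaces $V_k=\overline{\operatorname{span}}\{v_n:n\ge k\}$ decrease to $\{0\}$. The vectors $b_k=w-P_{V_k}w$ satisfy
$$b_k\to w,\qquad b_k\perp d,\qquad b_k\perp v_n\quad(n\ge k).$$
Choose $\varepsilon_k>0$ with $\varepsilon_k\|b_k\|^2\le2^{-k}$ and $\varepsilon_k\langle b_k,v_n\rangle^2\le2^{-k}$ for $n<k$. Define
$$Mx=\sum_k\varepsilon_k\langle b_k,x\rangle b_k,\qquad\varphi(x)=\tfrac12\langle M(x-x_0),x-x_0\rangle+\langle w,x\rangle,\qquad f=\nabla\varphi .$$
The operator $M$ is compact, self-adjoint and monotone, and $f(x_0)=w\in K^*$.

The convex function $\varphi$ is nonnegative on $K$ and invariant under translation by $\mathbb Rd$. Moreover,
$$\varphi(\lambda_ny_n)\le2^{-n-1}+\lambda_n\langle w,y_n\rangle\to0,$$
so $\inf_K\varphi=0$. A solution $x$ of $NCP(f,K)$ would minimize $\varphi$ on $K$. It would then satisfy $\langle w,x\rangle=0$ and $\langle b_k,x-x_0\rangle=0$ for all $k$. Letting $k\to\infty$ gives $\langle w,x_0\rangle=0$, a contradiction. □

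Theorems 3.1 and 3.2 together give the characterization.

THEOREM 3.3. *Let $K$ be a closed convex cone in a real Hilbert space.*

(i) *Feasibility of $NCP(f,K)$ implies solvability for all monotone affine $f$ if and only if $K$ satisfies* (S)*. The same condition results if $f$ ranges only over the monotone affine maps with self-adjoint linear part, or over all maps admissible on $K$.*

(ii) *Feasibility implies solvability for all monotone affine completely continuous fields if and only if $K$ satisfies* (W)*. The same condition results if $f$ ranges over all completely continuous fields admissible on $K$.*

(iii) *Feasibility implies solvability for all monotone affine completely continuous fields with self-adjoint linear part if and only if $K$ is flat.*

REMARK 3.1. In finite dimension, a point of $K$ that is not a proper support point lies in the relative interior, where the radial cone is a subspace. By Lemma 2.3, all three conditions then say that $K$ is polyhedral.

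The positive cone of $\ell_2$ satisfies none of them. At the proper support point $d=(0,4^{-1},4^{-2},\dots)$, the vector $-(0,2^{-1},2^{-2},\dots)$ lies in the closure of the radial cone but not in the radial cone.

EXAMPLE 3.1. *Let $v_i\rightharpoonup v$, and let $K$ be the closed convex cone generated by the $v_i$. If $v$ is not a proper support point of $K$, then $K$ satisfies* (S).

To see this, let $d\in K$ and $a\in K^*\setminus K^\perp$ be orthogonal. Then $\langle a,v_i\rangle\to\langle a,v\rangle>0$. So only finitely many $v_i$ lie in $a^\perp$; let $F$ be the cone they generate. The remaining $v_i$ generate a closed convex cone $K'$ on which $\langle a,x\rangle\ge c\|x\|$ for some $c>0$.

Let $\Gamma\subset a^\perp$ be any finitely generated cone, and let $y_n=p_n+k_n$ with $p_n\in\Gamma$ and $k_n\in K'$. Then $c\|k_n\|\le\langle a,y_n\rangle$. If $y_n$ converges, both $p_n$ and $k_n$ are bounded, and taking weak limits shows that $\Gamma+K'$ is closed. If $y_n\rightharpoonup0$, then $k_n\to0$ and hence $p_n\to0$, so $\Gamma+K'$ is thin.

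The choice $\Gamma=F$ gives $K=F+K'$, whence $d\in F$. The choice $\Gamma=F+\mathbb Rd$ then shows that $K+\mathbb Rd$ is closed and thin.

EXAMPLE 3.2. Example 3.1 applies to the vectors $(1,\pm u_n)$ for any weakly null sequence $(u_n)$. Indeed, an element of the dual cone that vanishes at their weak limit $(1,0)$ vanishes at all of them. Taking the standard basis $(e_n)$ of $\ell_2$, we obtain the mutually dual pointed cones
$$K_1=\{(t,x)\in\mathbb R\times\ell_2:\|x\|_1\le t\},\qquad K_\infty=\{(t,x)\in\mathbb R\times\ell_2:\|x\|_\infty\le t\}.$$
The cone $K_1$ satisfies (S), so every feasible monotone linear complementarity problem on $K_1$ is solvable.

By Lemma 3.1, $K_\infty$ satisfies (W) and all its radial cones are closed. It does not satisfy (S), because it contains the weakly null vectors $n^{-1/2}(1,e_1+\dots+e_n)$, whose norms exceed $1$.

We finally show how polyhedrality can be recovered.

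LEMMA 3.3. *If all radial cones of $K$ and of $K^*$ are closed, then $K$ is the sum of a closed subspace and a finitely generated cone.*

*Proof.* Passing to the orthogonal complement of $K\cap(-K)$, we may assume that $K$ is pointed. By Lemma 2.3 it suffices to show that $K$ is finite-dimensional.

Suppose that $K$ contains an infinite linearly independent sequence. Let $E$ be the smallest closed subspace that contains this sequence and is invariant under $P_K$. Since $P_K$ is continuous and takes its values in $K$, the space $E$ is separable, and $K_E=K\cap E$ has dense span in $E$.

If $w\in E$ is nonnegative on $K_E$, then $p=P_K(-w)$ lies in $K_E$ and $\|p\|^2=-\langle w,p\rangle\le0$. Hence $p=0$ and $w\in K^*$. So the dual of $K_E$ in $E$ is $K^*\cap E$. This dual also has dense span in $E$, because $K_E$ is pointed.

Let $C$ be either of these two cones, let $(x_n)$ be dense in $C\cap B$, and put $d=\sum2^{-n}x_n$. The cone $C+\mathbb Rd$ is closed by (2.2) and contains every $\pm x_n$, so it equals $E$. By Lemma 2.2, $C$ has an interior point in $E$.

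Thus $K_E$ has an interior point $e$, and there are $a\in E$ and $c>0$ with $\langle a,x\rangle\ge c\|x\|$ on $K_E$. The set
$$U=\{x\in E:e+x\in K,\ e-x\in K\}$$
is a closed convex symmetric neighbourhood of $0$ in $E$, and $c\|x\|\le\langle a,e\rangle$ on $U$. It is therefore the unit ball of an equivalent norm on $E$.

For every finite-dimensional subspace $Y\subset E$ containing $e$, the cone $K\cap Y$ is polyhedral by (2.2) and Lemma 2.3. So $U\cap Y$ is a polytope. This contradicts Lemma 2.4. □

THEOREM 3.4. (i) *Feasibility implies solvability on $K\times\mathbb R_+$ for all monotone affine maps if and only if $K$ is finitely generated.*

(ii) *Feasibility implies solvability on $K\times\mathbb R_+^2$ for all monotone affine completely continuous fields if and only if $K$ is the sum of a closed subspace and a finitely generated cone.*

*Proof.* We use Theorem 3.3.

(i) If $K\times\mathbb R_+$ satisfies (S), then Lemma 3.1(i) with $a=(0,1)$ shows that $K$ is finitely generated. Conversely, every finitely generated cone satisfies (S).

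(ii) Suppose that $K\times\mathbb R_+^2$ satisfies (W). Each $(d,0,0)$ with $d\in K$ is a proper support point, so $K+\mathbb Rd$ is closed. The normal cone at $(0,1,0)$ is $K^*\times\{0\}\times\mathbb R_+$. It is flat, and each $(a,0,0)$ with $a\in K^*$ is a proper support point of it. So $K^*+\mathbb Ra$ is closed, and Lemma 3.3 applies.

Conversely, cones of the stated form are closed. The form is preserved under taking products with $\mathbb R_+^2$, radial cones and duals, so (W) holds. □

REMARK 3.2. The factor $\mathbb R_+^2$ in (ii) cannot be replaced by $\mathbb R_+$. All radial cones of $K_\infty\times\mathbb R_+$ are closed, and its normal cones at nonzero points are either finitely generated or equal to the flat cone $K_1\times\{0\}$. So it satisfies (W).

On the other hand, $K_\infty\times\mathbb R_+^2$ is flat but fails (W), by Theorem 3.4. Together with Example 3.2, this shows that the three classes in Theorem 3.3 are distinct.

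Isac's inclusion $K^*\subseteq K$ is compatible with (W) in infinite dimension, since $K_\infty^*=K_1\subset K_\infty$. For pointed cones it is not compatible with (S).

COROLLARY 3.1. *Let $H$ be infinite-dimensional and let $K$ be pointed with $K^*\subseteq K$. Then some linear complementarity problem on $K$ with a self-adjoint monotone operator is feasible but unsolvable.*

*Proof.* Otherwise $K$ satisfies (S). Since $K$ is pointed and nonzero, there is $a\in K^*\setminus K^\perp$. The cone $F=K\cap a^\perp$ is pointed and finitely generated, so $F^*$ has an interior point. By (3.1) and Lemma 2.2, $K^*$ has an interior point, and hence so does $K$.

Each point of $K$ is therefore an interior point or a proper support point, so all radial cones of $K$ are closed. By Lemmas 3.1 and 3.3, the pointed cone $K$ is finitely generated. It then cannot have an interior point in $H$, a contradiction. □
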